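# Altitude Sickness: The Worst-Case Bias of Lévy Thinning

Claude

*Autonomous unpublished manuscript*

*If logistic regression classifies long documents almost perfectly, then deleting a few words from each training document ought to do little harm. We show that it can reverse nearly every prediction, even under generative assumptions that guarantee that deletion preserves the Bayes decision boundary. Starting from logistic risk ε, deleting order log(1/ε) words per document is both necessary and sufficient for this failure, however long the documents are. Gamma noising can fail in the same way at every noise level, whereas Gaussian noising cannot. For the zero-one loss, we find the exact worst-case order over all Lévy processes: keeping a fraction α of the information can turn error ε into $\varepsilon^{1/\lceil 1/\alpha\rceil}$, and no worse.*

## 1 Introduction

Data augmentation is usually justified by an invariance. An excerpt from a sports article is still about sports, so training on excerpts should teach a classifier the right rule.

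Wager, Fithian and Liang (2016) made this argument precise. They model an input as the value $X=A_T$ of a Lévy process whose law depends on a latent topic, and they train on an earlier value $\widetilde X=A_{\alpha T}$. This operation, *Lévy thinning*, includes binomial dropout, Gaussian noising and Gamma noising. They prove that it leaves the class probabilities unchanged, so that a well-specified logistic regression remains consistent.

**From exact to approximate models.** A logistic model is rarely exactly right. Wager et al. (2016) observe that thinning then creates bias. They leave its size open, and suggest that it should be small for a sufficiently powerful classifier.

We test this suggestion in a favorable case. Suppose that some linear classifier has logistic risk at most ε on the original data. Its error rate is then at most $\varepsilon/\log 2$, and its predicted probabilities are within ε of the truth in average Kullback–Leibler divergence. How badly can the thinned learner do, given infinitely many examples?

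**Overview of results.** The answer differs across the three thinning schemes.

| Loss | Thinning scheme | Worst-case error, from optimal risk ε |
|---|---|---|
| logistic | Gamma noising | at least $1-\varepsilon$, for every $\alpha<1$ and $T$ |
| logistic | dropout | $O(e^{(1-\alpha)T}\varepsilon)$, and near 1 once $(1-\alpha)T\ge C\log(1/\varepsilon)$ |
| logistic | Gaussian noising | $\varepsilon^{\alpha}$, up to logarithms |
| zero-one | worst Lévy process | $\Theta_\alpha(\varepsilon^{1/\lceil1/\alpha\rceil})$, attained by dropout |

Our main result is the second row. It shows that the consistency theorem for thinning has no approximate version in terms of ε and α alone. What governs the worst-case bias of dropout is the expected *number* of deleted words. The last row shows that, with the zero-one loss, deleting 1% of the words has the same worst-case exponent as deleting half.

All of our examples satisfy both generative assumptions of Wager et al. (2016). The recalibration step of their procedure does not repair them.

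**Related work.** Wager et al. (2014) show that dropout can improve the exponent in a generalization bound, an effect they call altitude training. Their bound measures risk relative to the population dropout solution, and they illustrate the bias of that solution by simulation. Their Gaussian tail calculation anticipates the exponent α in our third row.

The closest negative result we know is due to Helmbold and Long (2015). Among other separations, they give a linearly separable source on which logistic regression with blankout dropout errs a third of the time. They also show that dropout heavily penalizes large terms of opposite sign, a mechanism we use. Their sources are not Lévy topic models, so the guarantees of Wager et al. (2016) do not apply to them. We know of no earlier matching upper and lower bounds on the bias within that model.

Long and Servedio (2010) use large-margin examples to defeat convex losses under label noise. Our examples have a similar flavor, but thinning changes no labels. It is a covariate shift in the sense of Shimodaira (2000). Finally, forcing exponentially large weights through a chain of inequalities is a classical device for threshold functions; see, e.g., Håstad (1994).

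## 2 The Bias of Thinned Logistic Regression

We draw a label $Y\in\{\pm1\}$, then a topic θ given $Y$, and then a Lévy process $(A_t)$ given θ. Both labels have positive probability, and $\mathbb E\|A_T\|<\infty$. The two assumptions of Wager et al. (2016) are as follows.

**Assumption 1** (exponential family). Given θ, $A_t$ has density $e^{\theta\cdot x-t\psi(\theta)}h^{(t)}(x)$.

**Assumption 2** (equal information). The value $\psi(\theta)$ is the same for all topics.

We use the following names for their three families, with both assumptions in force.

- *Gamma model:* the coordinates of $A_t$ are independent Gamma variables with shape $t/2$ and scales $s_j>0$, where $\prod_j s_j$ is constant across topics.
- *Poisson model:* the coordinates are independent $\mathrm{Pois}(t\pi_j)$ word counts, where $\pi_j>0$ and $\sum_j\pi_j=1$.
- *Gaussian model:* $A_t\sim\mathcal N(tv,t\Sigma)$, where $\Sigma\succ0$ and $v^\top\Sigma^{-1}v$ are constant across topics.

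Let $\ell(z)=\log(1+e^{-z})$, $\sigma(z)=1/(1+e^{-z})$ and $z_\pm=\max(\pm z,0)$. We will use
$$z_-\le \ell(z)\le z_-+e^{-z_+},\qquad \ell(z)\le e^{-z}.\tag{1}$$
We call $Y\beta\cdot A_t$ the *margin*, and define
$$L_t(\beta)=\mathbb E\,\ell(Y\beta\cdot A_t),\qquad L_t^*=\min_\beta L_t(\beta),\qquad \mathrm{Err}_t(\beta)=\mathbb P[Y\beta\cdot A_t\le0].$$

In each family, the two classes have equivalent laws that are not confined to an affine hyperplane. Hence $L_t$ is strictly convex and coercive. Let $\beta_\alpha$ minimize $L_{\alpha T}$. This is the limit of thinned logistic regression as the training set grows, and our object of study is its test error $\mathrm{Err}_T(\beta_\alpha)$.

Every integrable Lévy process satisfies
$$\mathbb E[Z_s\mid Z_t]=(s/t)Z_t,\qquad s\le t.\tag{2}$$
Applying Jensen's inequality given $(Y,\theta)$ therefore yields
$$(\log2)\,\mathrm{Err}_T(\beta_\alpha)\le L_T(\alpha\beta_\alpha)\le L^*_{\alpha T}.\tag{3}$$

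To *recalibrate* is to refit the intercept, and possibly the slope, of the score $\beta_\alpha\cdot X$ by logistic regression on unthinned data. Symmetry will make this step irrelevant in our examples.

**Lemma 1.** *Suppose that a linear involution $R$ satisfies $(RA_t,-Y)\overset d=(A_t,Y)$ for all $t$. Then $R^\top\beta_\alpha=-\beta_\alpha$, and an intercept included in training is fitted as zero. If $\beta_\alpha\neq0$, recalibration does not change the decision rule.*

*Proof.* The risk with intercept $c$ is strictly convex, and is invariant under $(c,\beta)\mapsto(-c,-R^\top\beta)$. This proves the first two claims, and shows that the recalibrated intercept is also zero. The convex function $s\mapsto L_T(s\beta_\alpha)$ equals $\log 2$ at $s=0$, and by (3) it is smaller at $s=\alpha$. So the recalibrated slope is positive. ∎

A *mirrored* model has coordinates $0,\dots,d$, mirror coordinates $\bar0,\dots,\bar d$, and a neutral coordinate $o$. The label is uniform, and the topics of class $-1$ come from those of class $+1$ by exchanging every $j$ with $\bar j$. By Lemma 1, we need only consider weights of the form
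$$\beta_j=b_j,\qquad\beta_{\bar j}=-b_j,\qquad\beta_o=0,$$
and we may compute all risks given $Y=+1$.

We first build our examples with some frequencies or scales equal to zero, and then perturb them using a standard fact:

(∗) If $F(\lambda,b)$ is jointly continuous, and strictly convex and coercive in $b$ for each λ, then its minimizer is continuous in λ.

### 2.1 Motivating Example: Gamma Noising

Three topics per class suffice to show the mechanism. A frequent topic needs $b_0>0$. A rare topic needs $b_1$ to be large compared with $b_0$. A second rare topic tolerates a large $b_1$ at time $T$, but not at time $\alpha T$.

**Theorem 2.** *For all $T>0$ and $\alpha,\varepsilon\in(0,1)$, there is a five-dimensional mirrored Gamma model with $L_T^*\le\varepsilon$ and $\mathrm{Err}_T(\beta_\alpha)\ge1-\varepsilon$.*

*Proof.* Let $\rho=\varepsilon/4$, let $\eta>0$ be small, and put $J=\eta^{-1-(1+\alpha)T/4}$. Use the topics below, with unlisted scales equal to zero for now. Here $G,G'$ are independent unit-scale Gamma variables of shape $h=t/2$.

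| Probability | Scales | Margin |
|---|---|---|
| $1-2\rho$ | $s_0=1$ | $b_0G$ |
| $\rho$ | $s_1=s_{\bar0}=4/\rho$ | $(4/\rho)(b_1G-b_0G')$ |
| $\rho$ | $s_1=J,\ s_{\bar1}=\eta J$ | $b_1J(G-\eta G')$ |

Let $U_t=J\,\mathbb E(\eta G'-G)_+$. For $x>0$, the ratio of $\mathbb E(x-G)_+$ to $x^{h+1}/\Gamma(h+2)$ lies in $[e^{-x},1]$. Thus $U_t$ has order $J\eta^{h+1}$ as $\eta\to0$, and so
$$U_T\to0,\qquad U_{\alpha T}\to\infty.$$

At time $T$, fix $b_0>0$ so that the first topic has expected loss below ρ. Then fix $b_1>0$ so that the second has expected loss below 1. By (1), the third has expected loss at most $1+b_1U_T$. Hence $L_T(b)<\varepsilon$ for small η.

Now let $b$ be the minimizer at time $\alpha T$. Since $J\,\mathbb E(G-\eta G')_+\ge U_{\alpha T}$, we have $\rho|b_1|U_{\alpha T}\le L_{\alpha T}(b)\le\log2$ whatever the sign of $b_1$. So $b_1\to0$ as $\eta\to0$. If $b_0\ge0$, then
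$$\frac{\partial L_{\alpha T}}{\partial b_0}\ge-\frac h2+4h\,\mathbb E\,\sigma(-4|b_1|G/\rho),$$
and the right side tends to $3h/2>0$. Therefore $b_0<0$ for small η.

Fix such an η. Replace the zero scales of the non-neutral coordinates by $\kappa>0$, and choose $s_o$ in each topic so that the scales have product one. The risk as a function of $b$ does not involve $s_o$. At $\kappa=0$ it is still strictly convex and coercive, because every $b\ne0$ gives a negative margin with positive probability. By (∗), the error on the first topic tends to one as $\kappa\to0$, while $L_T^*<\varepsilon$ persists. ∎

### 2.2 A Few Deleted Words Can Reverse the Classifier

The Gamma example uses features of enormous scale. A Poisson model has no such freedom, since all topics have expected length $T$, and this gives dropout some protection. The next result determines how much.

**Theorem 3.**

*(a) Every Poisson model satisfies $\mathrm{Err}_T(\beta_\alpha)\le e^{(1-\alpha)T}L_T^*/\log2$.*

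*(b) Let $\varepsilon\in(0,1/2]$ and $K=\lceil\log_2(4/\varepsilon)\rceil$. Suppose that $T>0$ and $\alpha_0\in(0,1)$ satisfy $(1-\alpha_0)T\ge10^4K$. Then there is a mirrored Poisson model, with at most $T$ topics and a dictionary of at most $T$ words, such that $L_T^*\le\varepsilon$ and*
$$\mathrm{Err}_T(\beta_\alpha)\ \ge\ 1-\varepsilon-\frac{10K}{T}\ \ge\ 0.999-\varepsilon\qquad\text{for all }\alpha\in(0,\alpha_0].$$

*Proof of (a).* The density of $(A_{\alpha T},Y)$ relative to $(A_T,Y)$ is $e^{(1-\alpha)T}\alpha^{\|x\|_1}\le e^{(1-\alpha)T}$. So $L_{\alpha T}^*\le e^{(1-\alpha)T}L^*_T$, and (3) applies. ∎

We prove part (b) in the appendix. The idea is to replace large features by large weights. A ladder of rare topics requires each $b_j$ to exceed roughly $4b_{j-1}$. Mistakes high on the ladder are exponentially unlikely, but also exponentially costly. We choose the height so that the ladder is just affordable at time $T$. At time $\alpha T$ it is not, and the learner escapes the cost by giving $b_0$ the wrong sign.

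Together, the two parts locate the breakdown point up to a constant. If dropout deletes at most $\frac12\log(1/\varepsilon)$ words on average, the error is $O(\sqrt\varepsilon)$. If it deletes a large constant times as many, nearly every prediction can be wrong.

**Remark.** The total variation distance between $(A_T,Y)$ and $(A_{\alpha T},Y)$ equals that between $\mathrm{Pois}(T)$ and $\mathrm{Pois}(\alpha T)$, which is at most $(1-\alpha)\sqrt T$. Fix ε and let $T\to\infty$ with $(1-\alpha)T=10^4K$. The failure then persists while the distance between the training and test distributions tends to zero.

### 2.3 Gaussian Noising Is Stable

In a Gaussian model, the noise in the margin has the same variance for every topic. One rescaling of the weights therefore controls the cost of mistakes on all topics at once. Below, $c$ and $C$ denote positive absolute constants, and ξ is standard normal.

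**Theorem 4.** *Let $\alpha\in(0,1)$. Every Gaussian model with $L_T^*\le\varepsilon\le1/2$ satisfies*
$$\mathrm{Err}_T(\beta_\alpha)\le C\varepsilon^\alpha\log(1/\varepsilon).$$
*For all ε small enough in terms of α, there is a three-dimensional Gaussian model with $L_T^*\le\varepsilon$ and $\mathrm{Err}_T(\beta_\alpha)\ge c\,\varepsilon^\alpha/\log^3(1/\varepsilon)$.*

*Proof.* Rescale time so that $T=1$.

*Upper bound.* Take β with $L_1(\beta)\le\varepsilon$. Given $(Y,\theta)$, its margin at time 1 is $Z=\tau(\mu+\xi)$, where $\tau^2=\beta^\top\Sigma\beta>0$ and μ depends on $(Y,\theta)$. Until the last step we condition on $(Y,\theta)$. Put
$$x=\mathbb E\,\ell(Z),\quad s=\sqrt{2\log(1/\varepsilon)},\quad\tau'=\min(\tau,s),\quad B=\min_{0\le\lambda\le\tau'}e^{\lambda^2/2-\lambda\mu}.$$

At time α, the weights $(\tau'/\tau)\beta$ have margin $Z'=\tau'(\alpha\mu+\sqrt\alpha\,\xi)$. Since $e^{-Z'_+}\le e^{-\lambda Z'/\tau'}$ for $0\le\lambda\le\tau'$, we have $\mathbb E e^{-Z'_+}\le B^\alpha$. Also,
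$$\mathbb EZ'_-\le\tau\mu_-+s\,e^{-\alpha\mu_+^2/2}\le x+sB^\alpha,$$
where $\tau\mu_-\le\ell(\tau\mu)\le x$ by Jensen's inequality. By (1), $\mathbb E\,\ell(Z')\le x+(1+s)B^\alpha$.

We claim that $B\le Csx+\varepsilon$. There are three cases.

- If $\mu\le\tau'$, then $B=e^{-\mu_+^2/2}\le C(1+\mu_+)\mathbb P[Z\le0]\le Csx$.
- If $\mu>\tau'=s$, then $B\le e^{-s^2/2}=\varepsilon$.
- If $\mu>\tau'=\tau$, then $2x\ge\mathbb E[e^{-Z};Z\ge0]=B\,\mathbb P[\xi\le\mu-\tau]\ge B/2$.

Averaging over $(Y,\theta)$ and using concavity gives $L_\alpha^*\le\varepsilon+(1+s)(Cs\varepsilon+\varepsilon)^\alpha$. The bound follows from (3).

*Lower bound.* Define $\mu>0$ by $\varepsilon=e^{1-\mu^2/4}$, and put $\rho=\mu^{-6}e^{-\alpha\mu^2/4}$. Let $\Sigma=I_3$, let $Y$ be uniform, and let the drift be $Yv$, where independently of $Y$,
$$v=\begin{cases}(\mu,\,0,\,\pm\sqrt{\mu^6-\mu^2})&\text{with probability }(1-\rho)/2\text{ each},\\ \mu^3(-1,1,0)/\sqrt2&\text{with probability }\rho.\end{cases}$$
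All drifts have the same norm, and Lemma 1 applies with $R=-I$. Reflecting the third coordinate shows that its fitted weight is zero.

Let $u$ be the unit vector at angle $\pi/4+\mu^{-2}$ in the first two coordinates. For large μ, every topic has $u\cdot v\ge\mu_1:=\mu/\sqrt2-1/\mu$. By (1), $L_1(\mu_1u)\le e^{-\mu_1^2/2}\le\varepsilon$.

At time α, the weights $(\mu,0,0)$ have risk at most
$$e^{-\alpha\mu^2/2}+3\mu^4\rho=o\big(\mu^{-1}e^{-\alpha\mu^2/4}\big).$$
Any $w=(w_1,w_2,0)$ with $w_2\ge w_1$ has $w_1\le\|w\|/\sqrt2$. Its risk is therefore at least
$$(1-\rho)(\log2)\,\mathbb P\big[\xi\ge\mu\sqrt{\alpha/2}\big]\ge c\,\mu^{-1}e^{-\alpha\mu^2/4}.$$
So for large μ the minimizer has $w_2<w_1$. It misclassifies the rare topic more than half the time, and its error is at least $\rho/2$. ∎

## 3 Learning with the Zero-One Loss

The failures in Theorems 2 and 3 use the unboundedness of the logistic loss. We now turn to the zero-one loss, which Wager et al. (2014) analyze. Write $\mathrm{Err}_t^*=\inf_\beta\mathrm{Err}_t(\beta)$. The infimum need not be attained, so we call β a *thinned solution* if $\mathrm{Err}_{\alpha T}(\beta)\le2\,\mathrm{Err}^*_{\alpha T}$.

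The Gaussian calculation suggests the exponent α. With jumps, the correct exponent is a step function of α.

**Theorem 5.** *Let $\alpha\in(0,1)$ and $k=\lceil1/\alpha\rceil$.*

*(a) For every mixture of Lévy processes, every thinned solution satisfies $\mathrm{Err}_T(\beta)\le C_\alpha(\mathrm{Err}_T^*)^{1/k}$, where $C_\alpha$ depends only on α.*

*(b) For every $0<\varepsilon\le1/k!$ and all large enough $T$, there is a Poisson model with three words and three topics in which $\mathrm{Err}_T^*\le\varepsilon$, but every thinned solution has test error at least $\varepsilon^{1/k}/110$. This remains true if any intercept is added to its score.*

For part (a) we must compare two times whose ratio is not an integer. We use the fourth moment method (Berger, 1997).

**Lemma 6.** *For every real Lévy process and $r\in(0,1)$,*
$$\mathbb P[Z_{rt}\le0]\ge\tfrac17\,r(1-r)\,\mathbb P[Z_t\le0].$$

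*Proof.* Cut $[0,t]$ into $n$ equal intervals with increments $x_i$, and put $y_i=x_i-Z_t/n$. Let $S$ be an independent uniform subset of size $m=\lfloor rn\rfloor$, and let $W=\sum_{i\in S}y_i$. Write $p_j$ for the probability that $S$ contains $j$ given indices. Given the increments, expanding and using $\sum y_i=0$ yields $\mathbb EW=0$ and
$$\mathbb EW^2=(p_1-p_2)\sum y_i^2,$$
$$\mathbb EW^4=(p_1-7p_2+12p_3-6p_4)\sum y_i^4+3(p_2-2p_3+p_4)\Big(\sum y_i^2\Big)^2.$$
With $w=r(1-r)\le1/4$, the three coefficients tend to $w$, $w(1-6w)$ and $3w^2$.

Hölder's inequality gives $(\mathbb EW^2)^3\le(\mathbb E|W|)^2\,\mathbb EW^4$. Also $(\mathbb E|W|)^2=4(\mathbb EW_-)^2\le4\,\mathbb EW^2\,\mathbb P[W\le0]$. Unless $W\equiv0$, in which case $\mathbb P[W\le0]=1$, it follows that
$$\mathbb P[W\le0]\ge\frac{(\mathbb EW^2)^2}{4\,\mathbb EW^4}\ge\frac{w}{4(1+3w)}-o(1)\ge\frac w7-o(1),$$
uniformly in the increments.

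The sum $\sum_{i\in S}x_i$ has the law of $Z_{mt/n}$, and it is at most $W$ when $Z_t\le0$. Hence $\mathbb P[Z_{mt/n}\le0]\ge(w/7-o(1))\,\mathbb P[Z_t\le0]$. Let $n\to\infty$ and apply the portmanteau theorem to the closed set $(-\infty,0]$. ∎

*Proof of Theorem 5.* (a) Fix any β and let $p(t)=\mathbb P[Y\beta\cdot A_t\le0\mid Y,\theta]$. Independence of increments gives $p(\alpha T)^k\le p(k\alpha T)$. Since $k\alpha\ge1$, we have $p(k\alpha T)\le C'_\alpha\,p(T)$, trivially if $k\alpha=1$ and by Lemma 6 otherwise. Jensen's inequality then gives
$$\mathrm{Err}^*_{\alpha T}\le(C'_\alpha\,\mathrm{Err}_T^*)^{1/k}.$$
Lemma 6 also gives $\mathrm{Err}_T(\beta)\le7\,\mathrm{Err}_{\alpha T}(\beta)/(\alpha(1-\alpha))$ for every β. Combining the two bounds proves (a).

(b) Choose $\alpha<u'<u<v<1/(k-1)$. Put $\eta=(k!\,\varepsilon)^{1/k}\le1$, $m=\alpha\eta/20$ and $\Lambda=\sqrt T$. The table lists the expected counts of the words $o,a,c$ at time $T$, where "rest" makes the counts in a row sum to $T$.

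| Topic | Label | Probability | $o$ | $a$ | $c$ |
|---|---|---|---|---|---|
| 1 | $+1$ | $1/2$ | rest | $\Lambda$ | $\eta$ |
| 2 | $-1$ | $m$ | $1/\Lambda$ | rest | $\Lambda/u$ |
| 3 | $-1$ | $1/2-m$ | rest | $1/\Lambda$ | $1/\Lambda$ |

Write $N_o,N_a,N_c$ for the counts, and let $\Lambda\to\infty$. Consider the weights $(-\Lambda^{-3},\Lambda^{-1},-v)$ at time $T$. On topic 1 the score is $1-vN_c+o_P(1)$, and $1-vN_c>0$ unless $N_c\ge k$. On topic 2, the score divided by Λ tends to $1-v/u<0$. Topic 3 is classified correctly with probability tending to one. Thus
$$\mathrm{Err}_T^*\le\eta^k/(2\,k!)+o(1)\le\varepsilon.$$

At time $\alpha T$, the weights $(-\Lambda^{-3},\Lambda^{-1},0)$ have error $m+o(1)$. So every thinned solution β has $\mathrm{Err}_{\alpha T}(\beta)\le3m\le0.15$. It must therefore classify correctly some document in each of the following events at time $\alpha T$, none of which depends on β.

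1. Topic 3 with $N_a=N_c=0$, of probability $1/2-m-o(1)$. This forces $\beta_o<0$.
2. Topic 1 with $N_c=0$, of probability at least $1/(2e)>0.15$. This forces $\beta_a>0$.
3. Topic 1 with $N_c\ge1$ and $N_a\le u'\Lambda$, of probability at least $\alpha\eta/4-o(1)>3m$. This forces $\beta_c>-u'\Lambda\beta_a$.

Now return to time $T$. With probability tending to one, a document of topic 2 has $N_o=0$ and $N_a-u'\Lambda N_c>2\Lambda$, because $u'<u$. Its score then exceeds $2\Lambda\beta_a$. A document of topic 1 with $N_c=0$ and $N_a<2\Lambda$ has score below $2\Lambda\beta_a$. Every threshold misclassifies one of these two groups entirely. So for large Λ the error is at least
$$\frac m2=\frac{\alpha(k!)^{1/k}}{40}\,\varepsilon^{1/k}\ge\frac{\varepsilon^{1/k}}{40e},$$
using $(k!)^{1/k}\ge k/e$ and $\alpha k\ge1$. ∎

## 4 Discussion

Preserving the Bayes boundary is a property shared by all Lévy thinning schemes, but stability under slight misspecification is not. For logistic regression it holds for Gaussian noising, holds for dropout only up to order $\log(1/\varepsilon)$ deleted words, and fails for Gamma noising.

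Convexity alone is not the cause. Consider the exponential loss, and write $q(\beta)=\mathbb E[e^{-Y\beta\cdot A_T}\mid Y,\theta]$. By independence and stationarity of increments, the thinned risk is $\mathbb E\,q(\beta)^\alpha$. A minimizer $\tilde\beta$ of this risk therefore satisfies, for every β and every Lévy family,
$$\mathrm{Err}_T(\tilde\beta)\le\mathbb E\min\{1,q(\tilde\beta)\}\le\mathbb E\,q(\tilde\beta)^\alpha\le(\mathbb E\,q(\beta))^\alpha.$$
The price is the stronger hypothesis of small exponential risk.

Our results concern the unpenalized population solution. The examples in Theorems 2 and 3 are driven by rare and costly events, and we have not determined how many training examples are needed before their effect appears. The best constant in Theorem 3 and the exact logarithmic factor in Theorem 4 also remain open.

## 5 Appendix: Proof of Theorem 3(b)

Throughout, $K\ge3$, $2^{-K}\le\varepsilon/4$ and $T\ge10^4K$. Put $\rho=\max\{\varepsilon/2,\,10K/T\}\le1/4$.

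For a height $d\ge K$ chosen below, class $+1$ has the following topics. All remaining frequency goes to the neutral word. In each row, $N$ and $N'$ are the independent Poisson counts at time $t$ of the first and second listed words.

| Topic | Probability | Word frequencies | Margin |
|---|---|---|---|
| $0$ | $m_0=1-\rho$ | $\pi_0=\rho/5$ | $Z_0=b_0N$ |
| $1\le j\le d$ | $m_j=\rho2^{-j}$ | $\pi_j=1/5,\ \pi_{\overline{j-1}}=4/5$ | $Z_j=b_jN-b_{j-1}N'$ |
| $d+1$ | $m_{d+1}=m_d$ | $\pi_d=1/200,\ \pi_{\bar d}=T^{-2}$ | $Z_{d+1}=b_d(N-N')$ |

Note that $\sum_{i>j}m_i=m_j$ for $1\le j\le d$. Each $b_j$ occurs with both signs as the margin of a one-word document, so $L_t(b)$ is strictly convex and coercive. We make all frequencies positive in the last step.

**The cost of the ladder.** For $1\le j\le d$, define
$$a_j(t)=\frac5{m_jt}\ \inf\Big\{\sum_{i>j}m_i\,\mathbb E(Z_i)_-\ :\ b_j=1\Big\}.$$
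By homogeneity, the same infimum with any prescribed $b_j\ge0$ equals $b_jm_jt\,a_j(t)/5$.

When $b_{j-1}=1$, a negative $b_j$ is no better than taking $b_j=\dots=b_d=0$. Optimizing over $r=b_j\ge0$ and using $m_{j-1}=2m_j$ gives, for $2\le j\le d$,
$$a_{j-1}(t)=\Psi_t(a_j(t)),\qquad\Psi_t(a)=\inf_{r\ge0}\Big\{\frac5{2t}\,\mathbb E(N'-rN)_++\frac{ra}2\Big\},\tag{4}$$
where $N\sim\mathrm{Pois}(t/5)$ and $N'\sim\mathrm{Pois}(4t/5)$.

The map $\Psi_t$ is nondecreasing. By (2) and Jensen's inequality, $\Psi_t\ge\Psi_T$ for $t\le T$. The bound $\mathbb E(N'-rN)_+\ge t(4-r)_+/5$ and the choice $r=0$ show that
$$\min\{2a,2\}\le\Psi_t(a)\le2.\tag{5}$$

At time $T$, a Chernoff bound with parameter $1/20$ gives
$$\mathbb P[8N-N'\le T/5]\le\exp\Big\{T\Big(\tfrac1{100}+\tfrac15(e^{-2/5}-1)+\tfrac45(e^{1/20}-1)\Big)\Big\}\le e^{-T/100}.\tag{6}$$
The Poisson identity $\mathbb E[N'g(N')]=\mathbb EN'\cdot\mathbb Eg(N'+1)$ then yields
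$$\mathbb E(N'-8N)_+\le\mathbb E[N';N'>8N]=\tfrac{4T}5\,\mathbb P[N'\ge8N]\le\tfrac{4T}5e^{-T/100}.\tag{7}$$
Taking $r=8$ in (4), we obtain
$$\Psi_T(a)\le2e^{-T/100}+4a\le6a\qquad\text{for }a\ge e^{-T/100}.\tag{8}$$

At the top of the ladder, $a_d(t)=5\,\mathbb E(N'-N)_+/t$ with $N\sim\mathrm{Pois}(t/200)$ and $N'\sim\mathrm{Pois}(t/T^2)$. This does not depend on $d$. Restricting to $N=0$ gives a lower bound, and the Poisson identity gives an upper bound:
$$a_d(t)\ge5T^{-2}e^{-t/200},\tag{9}$$
$$a_d(T)\le5T^{-2}\,\mathbb P[N'\ge N]\le5T^{-2}\,\mathbb E\,T^{N'-N}\le15T^{-2}e^{-T/200}.\tag{10}$$

**Choosing the height.** Let $u_0=a_d(T)$ and $u_{i+1}=\Psi_T(u_i)$. By (9) and (10), $e^{-T/100}\le u_0\le64^{-K}$. By (5) and (8), the sequence is nondecreasing and
$$\min\{2u_i,2\}\le u_{i+1}\le\min\{6u_i,2\}.$$

Let $n$ be the last index with $u_n\le64^{-K}$, and set $d=K+n$. Since $n\le\log_2(1/u_0)\le T/60$, the numbers of words and topics, $2d+3$ and $2d+4$, are at most $T$. By construction,
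$$a_K(T)=u_n\le64^{-K}.\tag{11}$$
Since $u_{n+1}>2^{-6K}$, repeated doubling gives $u_i=2$ for all $i\ge n+6K+2$.

Now let $t\le\alpha_0T$, so that $T-t\ge10^4K$. By (9) and (10),
$$a_d(t)\ge\tfrac13e^{50K}u_0\ge6^{6K}u_0\ge u_{6K}.$$
Thus thinning gives the recursion a head start of $6K$ steps. Applying (4) $d-1$ times, with monotonicity and $\Psi_t\ge\Psi_T$, we conclude that
$$a_1(t)\ge u_{n+7K-1}=2\qquad\text{for }0<t\le\alpha_0T.\tag{12}$$

**The original risk is small.** Take $b_0=10K/(\rho T)\le1$, and $b_j=8^jb_0$ for $j\le K$. Then
$$40K\le b_0T\le20K/\varepsilon\le8^K,$$
so $b_jT\le64^K$ for $j\le K$. By (1), topic 0 has expected loss at most
$$\exp\{-(\rho T/5)(1-e^{-b_0})\}\le e^{-\rho Tb_0/10}=e^{-K}.$$

For $1\le j\le K$ we have $Z_j=b_{j-1}(8N-N')$, which exceeds $8K$ outside the event in (6). By (1), (6) and (7),
$$\mathbb E\,\ell(Z_j)\le e^{-8K}+(1+64^K)e^{-T/100}\le2^{-K}.$$

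By (11), $b_Km_KT\,a_K(T)/5\le m_K/5$. We can therefore choose the remaining weights so that $\sum_{i>K}m_i\mathbb E(Z_i)_-\le m_K$. By (1), the topics above $K$ then contribute at most $2m_K\le2^{-K}$ to the risk. Altogether,
$$L_T(b)\le2\cdot2^{-K}\le\varepsilon/2.\tag{13}$$

**The thinned fit has the wrong sign.** Let $0<t\le\alpha_0T$, and now let $b$ minimize $L_t$. We first show that
$$(b_1)_+\,t/5\le1/e.\tag{14}$$
Suppose that $b_1>0$. The derivative of $L_t$ vanishes when $b_1,\dots,b_d$ are scaled by a common factor, so
$$m_1b_1\,\mathbb E[N\sigma(-Z_1)]=\sum_{j\ge2}m_j\,\mathbb E[-Z_j\sigma(-Z_j)].$$
The left side is at most $m_1b_1t/5$. For the right side, note that
$$-z\sigma(-z)=z_--|z|\sigma(-|z|)\ge z_--1/e.$$
By (12), the right side is therefore at least $2m_1b_1t/5-m_1/e$. This proves (14).

Suppose now that $b_0\ge0$. Then $\sigma(-Z_0)\le1/2$. In topic 1,
$$\sigma(-Z_1)\ge\sigma(-(b_1)_+N)\ge\tfrac12-\tfrac14(b_1)_+N.$$
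Using (14) and the independence of $N$ and $N'$,
$$\frac{\partial L_t}{\partial b_0}=m_1\mathbb E[N'\sigma(-Z_1)]-m_0\mathbb E[N\sigma(-Z_0)]\ \ge\ \frac\rho2\cdot\frac{4t}5\Big(\frac12-\frac1{4e}\Big)-\frac{\rho t}{10}\ >\ 0.$$
This contradicts optimality. Hence $b_0<0$.

**Making all frequencies positive.** Mix each topic's word distribution with the uniform distribution, giving the latter weight κ. For $\kappa>0$ the result is a mirrored Poisson model satisfying Assumptions 1 and 2. We need a single κ that works for all $t\in(0,\alpha_0T]$.

Let $\ell_i(\kappa,b)$ be the expected loss on a document of exactly $i$ words. It is continuous, convex in $b$, and satisfies $|\ell_i-\log2|\le i\|b\|_\infty$. Hence
$$F(\kappa,t,b)=\frac{L_t(b)-\log2}t=e^{-t}\sum_{i\ge1}\frac{t^{i-1}}{i!}\big(\ell_i(\kappa,b)-\log2\big)$$
is jointly continuous, including at $t=0$. The term $i=1$ makes it strictly convex and coercive in $b$.

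At $\kappa=t=0$, the terms involving $b_0$ are
$$\frac{(1-\rho)\rho}5\,\ell(b_0)+\frac{2\rho}5\,\ell(-b_0),$$
which are minimized at $b_0=\log((1-\rho)/2)<0$. So when $\kappa=0$, the minimizer has $b_0<0$ for every $t$ in the compact interval $[0,\alpha_0T]$. By (∗), the same holds for all small $\kappa>0$. By (13), also $L_T^*\le\varepsilon$ for small κ.

Finally, a test document of topic 0 has strictly negative margin if it contains word 0 and no word other than 0 and $o$. This event does not depend on α. As $\kappa\to0$, its conditional probability tends to $1-e^{-\rho T/5}\ge1-e^{-2K}$. For small κ we therefore have
$$\mathrm{Err}_T(\beta_\alpha)\ge1-\rho-2e^{-2K}\ge1-\varepsilon-10K/T$$
for all $\alpha\in(0,\alpha_0]$. ∎

## References

B. Berger. The fourth moment method. *SIAM Journal on Computing*, 26, 1997.

J. Håstad. On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics*, 7, 1994.

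D. P. Helmbold and P. M. Long. On the inductive bias of dropout. *Journal of Machine Learning Research*, 16, 2015. arXiv:1412.4736.

P. M. Long and R. A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78, 2010.

H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference*, 90, 2000.

S. Wager, W. Fithian, S. Wang, and P. Liang. Altitude training: Strong bounds for single-layer dropout. *Advances in Neural Information Processing Systems*, 2014. arXiv:1407.3289.

S. Wager, W. Fithian, and P. Liang. Data augmentation via Lévy processes. In *Perturbations, Optimization, and Statistics*. MIT Press, 2016. arXiv:1603.06340.
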